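# The Minimax Sample Complexity of Offline Reinforcement Learning from Trajectories under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many logged episodes offline reinforcement learning needs when the value classes are Bellman complete and the data cover a single policy. Let $H$ be the horizon, let values lie in $[0,1]$, and let $L$ be the log-cardinality of the value, helper and policy classes. Suppose that the policy class contains an optimal policy, and that the covered policy has concentrability $C$ and is within $\Delta$ of optimal. Matching its value to accuracy $\varepsilon$ takes

$$\Theta\Big(\frac{CL}{\varepsilon^2}\big(\min\{C,H\}+H(\Delta+\varepsilon)\big)\Big)$$

episodes. In particular, when an optimal policy is covered, the horizon can be removed from the leading term but not from the sample complexity as a whole. The upper bound weights Bellman errors by the inverse of a variance surrogate that completeness itself supplies.

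## 1 Introduction

Offline reinforcement learning seeks a good policy from $K$ episodes logged by some other policy. Logged data rarely cover every policy, so the usual goal is to compete with a comparator $\bar\pi$ that they do cover. Writing $J$ for the expected return, normalized to $[0,1]$, one asks for

$$\text{Regret}\triangleq J(\bar\pi)-J(\widehat\pi)\le\varepsilon .$$

With Bellman-complete value classes, pessimism under the squared loss achieves this from order $CH^2L/\varepsilon^2$ transitions, the equivalent of $CHL/\varepsilon^2$ episodes [18]. The factor $H$ disappears when the learner has a realizable class of transition models [16]. It also disappears in tabular problems, where $L$ is replaced by the number of state–time pairs [10]. Jiang and Agarwal [9] asked whether long horizons make learning harder once returns are normalized. To our knowledge, the optimal horizon dependence has remained open for value-based learning from episodes under single-policy coverage.

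In this work we settle it, jointly with the dependence on the other parameters. The answer involves a quantity absent from the earlier bounds: the distance $\Delta$ of the comparator from optimality.

The obstacle is heteroscedasticity. Bellman targets have small total variance along the comparator's trajectories, but they can be very noisy elsewhere in the data. Inverse-variance weights would suppress this noise, yet completeness describes only conditional means. We obtain the weights from an order relation instead. Suppose a candidate $f$ for $Q^\pi$ lies below a candidate $h$ for $Q^*$. Then the variances of their Bellman targets satisfy

$$\sigma^2_{f,\pi}\ \le\ 2\sigma_h^2+2\,(Th-T^\pi f). \tag{1}$$

The first term is unknown, but it sums to $O(1)$ per episode under any logging policy. The second is a difference of conditional means, so the learner can represent it and weight by its inverse. Along the comparator it sums to $O(H(\Delta+\varepsilon))$.

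**Contribution.**

- We give an estimator that attains the rate in the abstract (Theorem 4.1). When an optimal policy is covered and $C$ is constant, it improves the squared-loss guarantee by a factor $\min\{H,1/\varepsilon\}$.
- We prove that all three terms are necessary, even for Markov logging policies and for learners that may leave the policy class (Theorem 4.2).
- We show that a model of the conditional variances would reduce the leading term to $CL/\varepsilon^2$ (Theorem 4.3). The factor $\min\{C,H\}+H\Delta$ is therefore the price of modeling means only.

| Setting | Episodes | Source |
|---|---|---|
| Value classes, squared loss | $O(CHL/\varepsilon^2)$ | [18] |
| Value classes, $\Delta=0$ | $\Theta\big(C\min\{C,H\}L/\varepsilon^2+CHL/\varepsilon\big)$ | this work |
| Value classes, any $\Delta$ | $\Theta\big(C(\min\{C,H\}+H\Delta)L/\varepsilon^2+CHL/\varepsilon\big)$ | this work |
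| Value and variance classes | $O(CL/\varepsilon^2+CHL/\varepsilon)$ | this work |

*Table 1. The result of [18] is stated for discounted problems and independent transitions. We count $H$ transitions as one episode.*

## 2 Related Work

**Completeness and coverage.** Guarantees under Bellman completeness with a helper class, and with coverage of all policies, appear in [1, 4, 19]. Xie et al. [18] introduced the pessimistic selection rule that we use. A recent paper [3] proves lower bounds for offline data that match the quadratic horizon dependence of existing guarantees, counted in transitions. It also gives a linear upper bound under generative access. Our rate has the same quadratic order at $\Delta=1$, and shows how much of it can be avoided with episodes as $\Delta$ decreases. Liu, Snyder and Wei [12] study partial coverage under the weaker assumption of completeness for the optimality operator alone.

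**Variance and reweighting.** Total-variance arguments give sharp horizon dependence in tabular problems [2, 10, 14] and with model classes [16]. Variance-weighted and second-order value-based methods assume that variances or return distributions are realizable [5, 13, 17]. For regression, Zhang et al. [21] show that inverse-variance weights balance the Bernstein condition and so control the error on low-variance regions. Our inequality (3) is a balance of this kind.

Our test statistic is the betting loss of Li and Jun [11], who combine it with clipped weights to adapt to the *average* variance in regression. Testing Bellman residuals against weight functions follows [19, 20]. Splitting a variance around a reference function is familiar from variance reduction [15]. The new step is to use an upper reference, so that the remainder in (1) is realizable.

**Lower-bound techniques.** We hide latent states behind random labels, as in Foster et al. [6]. Resampling a hidden state within a trajectory is used by Jia et al. [8]. Those constructions violate completeness. Ours preserve it and hide only the variance.

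## 3 A Road Map

**Notation.** We write $x=(s,a)$, $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $V_f(s)=\max_af(s,a)$. For a measure $\mu$, let $\mu[\varphi]=\sum_x\mu(x)\varphi(x)$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Problem setup.** The state space is finite and split into layers $1,\dots,H$, with a fixed initial state $s_1$. Action sets are finite and may depend on the state. Rewards lie in $[0,1]$, we assume $Q^*\le1$, and all functions vanish after layer $H$. Define

$$T^\pi f(x)=\mathbb E[r+f(s',\pi)\mid x],\qquad e_{f,\pi}=f-T^\pi f,\qquad \sigma^2_{f,\pi}(x)=\operatorname{Var}(r+f(s',\pi)\mid x).$$

Since the target lies in $[0,2]$, we have $\sigma_{f,\pi}^2\le1$. A pair $(h,\pi)$ is *greedy* if $h(s,\pi)=V_h(s)$ for every $s$. For such a pair we abbreviate the three functions above to $Th$, $e_h$ and $\sigma_h^2$.

Let $\mu^\pi(x)$ be the probability that $\pi$ visits $x$, so that $\mu^\pi[1]=H$. The data are $K$ independent episodes of an unknown logging policy $\pi_b$, which may depend on the history within an episode. We list the transitions in order as $(x_i,r_i,s_i')$, $i\le KH$. A learner outputs a Markov policy, possibly randomized.

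**Assumption 1 (Realizability and completeness).** The learner is given a finite class $\Pi$ of Markov policies and finite classes $\mathcal F,\mathcal G$ of $[0,1]$-valued functions. For all $\pi\in\Pi$ and $f\in\mathcal F$, we have $Q^\pi\in\mathcal F$ and $T^\pi f\in\mathcal G$.

**Assumption 2 (Comparator).** The class $\Pi$ contains a policy $\pi^*$ that is optimal at every state. It also contains a policy $\bar\pi$ with

$$\bar\mu\triangleq\mu^{\bar\pi}\le C\mu^{\pi_b},\qquad J(\pi^*)-J(\bar\pi)\le\Delta .$$

The policy $\pi^*$ need not be covered. Given a confidence level $\delta$, put

$$L=\log(16|\mathcal F||\Pi||\mathcal G|^3/\delta),\qquad\lambda=\sqrt{L/K}.$$

The sample sizes in our upper bounds ensure $\lambda\le1/64$.

**Definition 1 (Weighted tests).** Let $\Omega=\{|g_1-g_2|:g_1,g_2\in\mathcal G\}\cup\{1\}$. For $f\in\mathcal F$, let $\mathcal W_f$ consist of the weights

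$$w=\operatorname{sgn}(f-g)\min\Big\{\alpha,\frac{|f-g|}{16\,\omega}\Big\},\qquad g\in\mathcal G,\quad\omega\in\Omega,\quad\alpha\in\{\lambda,\tfrac14\}. \tag{2}$$

Here $\operatorname{sgn}(0)=0$, and the fraction is $+\infty$ where $\omega=0$. A pair $(f,\pi)\in\mathcal F\times\Pi$ is *accepted* if, for all $w\in\mathcal W_f$,

$$\Lambda(f,\pi,w)\triangleq\sum_i\log\Big(1+w(x_i)\big(f(x_i)-r_i-f(s_i',\pi)\big)\Big)\le L .$$

The analysis uses the weights with $g=T^\pi f$. Writing $e=e_{f,\pi}$, these satisfy

$$\phi\triangleq we=\min\Big\{\alpha|e|,\frac{e^2}{16\,\omega}\Big\}\in[0,\tfrac14],\qquad w^2\omega\le\frac{\phi}{16}. \tag{3}$$

**Definition 2 (The estimator).** Let $\mathcal H$ be the set of functions that belong to an accepted greedy pair. Given a tolerance $\tau$, call $h\in\mathcal H$ a *ceiling* if

$$V_h(s_1)\le\min_{h'\in\mathcal H}V_{h'}(s_1)+\tau .$$

Let $\mathcal F_\pi$ be the set of $f$ such that $(f,\pi)$ is accepted and $f\le h$ pointwise for some ceiling $h$. Output

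$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\mathcal F_\pi}f(s_1,\pi),$$

where an empty $\mathcal F_\pi$ scores $-\infty$. The estimator *without ceilings* omits the requirement $f\le h$.

The argument proceeds as follows.

- Accepted greedy pairs have small total variance on the data (Lemma 2). This locates $J(\pi^*)$ to within $\Delta+\varepsilon$ and shows that $Q^*$ is a ceiling.
- For a candidate below a ceiling, (1) and (3) bound a weighted Bellman error on the data (Lemma 1). Lemma 3 transfers this bound to the comparator.
- For the lower bound, each state on the comparator's path gets a noisy twin. Twins have the same Bellman backups, so the classes cannot separate them.

## 4 Main Results

### 4.1 Upper bound

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. If $C\le H$, run the estimator with $\tau=\Delta+\varepsilon$. Otherwise run it without ceilings. Then $J(\bar\pi)-J(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$, provided that*

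$$K\ge c_1\frac{CL}{\varepsilon^2}\big(\min\{C,H\}+H(\Delta+\varepsilon)\big),$$

*where $c_1$ is a universal constant.*

**Remark 1.** The theorem allows $\mathcal G=\mathcal F$. When the comparator is an optimal policy in $\Pi$, the improvement therefore needs no representation condition beyond the exact versions of those in [18].

### 4.2 Lower bound

**Theorem 4.2.** *There is a universal constant $c_2>0$ with the following property. Let $H\ge20$, $C\ge2^{12}$, $\Delta\in[0,1]$, $0<\varepsilon\le2^{-8}$ and $d\in\mathbb N$. Suppose that*

$$K\le c_2\frac{Cd}{\varepsilon^2}\big(\min\{C,H\}+H(\Delta+\varepsilon)\big).$$

*Then there are classes with $|\mathcal F||\mathcal G||\Pi|\le2^{22d}$ and a finite family of instances satisfying Assumptions 1 and 2, such that every learner has regret above $\varepsilon$ with probability above $1/10$ on some instance.*

*In these instances $\pi_b$ is Markov and all rewards are at most $2/H$. If $\Delta=0$, the comparator is optimal at every state.*

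**Corollary 1.** *In this parameter range, consider all classes with $|\mathcal F||\mathcal G||\Pi|\le N$, where $N\ge2^{22}$. The minimax number of episodes for regret $\varepsilon$ with probability $9/10$ is*

$$K^*\asymp\frac{C\log N}{\varepsilon^2}\big(\min\{C,H\}+H(\Delta+\varepsilon)\big).$$

**Remark 2 (On the three terms).**

- **A second factor of concentrability.** For $C\le H$, the horizon-free term is $C^2L/\varepsilon^2$. It cannot be reduced to the model-based order $CL/\varepsilon^2$.
- **Suboptimal comparators.** For constant $\Delta$, the squared-loss rate is optimal even with whole episodes.
- **No horizon-free learner.** Order $H$ episodes are needed even when $C$, $\varepsilon$ and the class sizes are constant. In Family III of the proof, this happens although the covered policy earns the maximal return with certainty.

### 4.3 Learning with a variance class

**Theorem 4.3.** *In addition to Assumptions 1 and 2, suppose that a known finite class $\mathcal V$ of $[0,1]$-valued functions contains every $\sigma^2_{f,\pi}$. Add $\mathcal V$ to $\Omega$, and add $\log(1+|\mathcal V|)$ to $L$. For every $\Delta$, the estimator without ceilings has regret at most $\varepsilon$ with probability at least $1-\delta$, provided that*

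$$K\ge c_1\big(CL/\varepsilon^2+CHL/\varepsilon\big).$$

## 5 Discussion, Limitation, and Future Work

Completeness provides a usable variance surrogate for policies close to optimal. The lower bound shows that, in the worst case, no learner can extract more from it.

The result has four limitations. First, the estimator enumerates the classes and is not computationally efficient. Second, it takes $\Delta+\varepsilon$ as input and must know whether $C\le H$. Third, the lower bound uses a helper class $\mathcal G\ne\mathcal F$, as the formulations of [1, 4, 19] allow. We do not prove it under the additional restriction $\mathcal G=\mathcal F$. Fourth, the lower bound for the term $H(\Delta+\varepsilon)$ uses the fact that $\pi_b$ is unknown. It would be interesting to learn whether a known logging policy changes the rate.

## Appendix A: Proofs and Discussions

### A.1 Proof of Theorem 4.1

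Work on the event where Lemmas 1–3 of Appendix B hold. It has probability at least $1-\delta$.

Suppose for the moment that $Q^\pi\in\mathcal F_\pi$ for every $\pi\in\Pi$. Let $f$ minimize $f(s_1,\bar\pi)$ over $\mathcal F_{\bar\pi}$, and put $e=e_{f,\bar\pi}$ and $X=\bar\mu[|e|]$. The selection rule and a telescoping sum give

$$J(\widehat\pi)\ge\min_{f'\in\mathcal F_{\widehat\pi}}f'(s_1,\widehat\pi)\ge f(s_1,\bar\pi)=J(\bar\pi)+\bar\mu[e]\ge J(\bar\pi)-X. \tag{4}$$

It remains to verify the supposition and to show $X\le\varepsilon$.

**The case $C>H$.** The supposition is Lemma 1(a). Take $\omega=1$ and $\alpha=1/4$. Since $\sigma_{f,\bar\pi}^2\le\omega$, Lemma 1(b) and (3) give $\sum_i\phi(x_i)\le6L$. Lemma 3 then gives $X\lesssim\lambda\sqrt{CH}+CH\lambda^2$. Hence $X\le\varepsilon$ for large $c_1$.

From now on $C\le H$. As $\tau\ge\varepsilon$, the sample size ensures

$$C\lambda\le\varepsilon/\sqrt{c_1},\qquad CH\lambda^2\tau\le\varepsilon^2/c_1,\qquad CH\lambda^2\le\varepsilon/c_1. \tag{5}$$

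**Step 1: accepted greedy pairs.** Let $h\in\mathcal H$. Take $\omega=0$ and $\alpha=\lambda$, so that $w=\lambda\operatorname{sgn}(e_h)$. Put $S=\sum_i|e_h(x_i)|$. Lemmas 1(b) and 2 give

$$\lambda S\le4\lambda^2(6K+8S+64L)+4L\le\lambda S/2+29L,$$

where we used $\lambda^2K=L$ and $\lambda\le1/64$. Thus $\lambda S\le58L$, and so $S\le K$. Lemma 2 now gives the first bound below. Lemma 3 and (5) give the second, for large $c_1$:

$$\sum_i\sigma_h^2(x_i)\le15K,\qquad \bar\mu[|e_h|]\le118\,C\lambda+59\,CH\lambda^2\le\varepsilon. \tag{6}$$

**Step 2: $Q^*$ is a ceiling.** For $h\in\mathcal H$,

$$V_h(s_t)\ge h(x_t)=e_h(x_t)+\mathbb E[r_t+V_h(s_{t+1})\mid x_t].$$

Summing expectations along $\bar\pi$ gives $V_h(s_1)\ge J(\bar\pi)-\varepsilon\ge J(\pi^*)-\tau$.

The pair $(Q^*,\pi^*)$ is greedy and accepted, so $Q^*$ is a ceiling. Since $Q^\pi\le Q^*$, the supposition holds. Moreover, $Q^*\in\mathcal H$ implies that every ceiling satisfies

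$$V_h(s_1)\le J(\pi^*)+\tau\le J(\bar\pi)+2\tau. \tag{7}$$

**Step 3: the surrogate weight.** Let $h\ge f$ be a ceiling. The function $\Gamma(s)=V_h(s)-f(s,\bar\pi)$ lies in $[0,1]$. Its conditional mean

$$\omega(x)\triangleq\mathbb E[\Gamma(s')\mid x]=Th(x)-T^{\bar\pi}f(x)$$

belongs to $\Omega$. The Bellman targets of $h$ and $f$ differ by $\Gamma(s')$, and $\operatorname{Var}(\Gamma(s')\mid x)\le\omega(x)$. This proves (1).

Use this $\omega$ with $\alpha=\lambda$. By Lemma 1(b), (1), (3) and (6),

$$\sum_i\phi(x_i)\le8\lambda^2\sum_i\sigma_h^2(x_i)+8\sum_i(w^2\omega)(x_i)+4L\le124L+\frac12\sum_i\phi(x_i).$$

So $\sum_i\phi(x_i)\le248L$, and Lemma 3 gives

$$X\lesssim C\lambda+\lambda\sqrt{C\,\bar\mu[\omega]}+CH\lambda^2. \tag{8}$$

**Step 4: the surrogate is small along the comparator.** Let $\Gamma_t=\mathbb E_{\bar\pi}\Gamma(s_t)$. Then

$$\Gamma_{t+1}=\mathbb E_{\bar\pi}\,\omega(x_t)=\mathbb E_{\bar\pi}(h-f-e_h+e)(x_t)\le\Gamma_t+\mathbb E_{\bar\pi}(|e_h|+|e|)(x_t).$$

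By (4) and (7), $\Gamma_1\le2\tau+X$. Together with (6), this gives $\Gamma_t\le3\tau+2X$ for every $t$. Hence $\bar\mu[\omega]\le H(3\tau+2X)$.

Substitute this into (8) and absorb the term in $\sqrt X$ by the AM–GM inequality:

$$X\lesssim C\lambda+\lambda\sqrt{CH\tau}+CH\lambda^2.$$

By (5), $X\le\varepsilon$ for large $c_1$. ∎

### A.2 Proof of Theorem 4.2

We construct three families that require, respectively, order

$$Cd\min\{C,H\}/\varepsilon^2,\qquad CdH\Delta/\varepsilon^2,\qquad CdH/\varepsilon$$

episodes. The theorem follows by choosing the family with the largest term. In particular, Family II is used only when $\Delta>0$.

States have a visible part and two hidden bits. We first treat *visible learners*, which observe actions, rewards and visible parts, and output a policy of the visible part. Lemma 4 then removes this restriction.

**Parameters.** Put $B=\lfloor H/2\rfloor-4\ge H/4$, $\eta=64\varepsilon\le1/4$ and $m=32/C$. The remaining parameters are given below, and $q=\kappa/2$.

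| | Family I | Family II | Family III |
|---|---|---|---|
| keys | jammed | working | working |
| $p_i$, for $0\le i\le B$ | $p=1/4$ | $p=\Delta/4$ | $\eta(1-i/B)^2$ |
| safe leak rate $\beta_i$ | $p/B$ | $p/B$ | $0$ |
| unsafe leak rate $\beta_i'$ | $(p+\eta)/B$ | $(p+\eta)/B$ | $(p_{i-1}-p_i)/(1-p_i)$ |
| $\kappa$ | $\min\{1/2,\,2^{-13}C/B\}$ | $1/2$ | $1/2$ |
| $\rho$ | $1/(2B)$ | $1/2$ | $1/2$ |
| $\pi_b(\text{run}\mid\text{down})$ | $1$ | $1/2$ | $0$ |

In every family, $\beta_i\le\kappa$, $0<\beta_i'\le1/2$ and $\kappa/\rho\le2^{-12}C$.

**States and rewards.** An instance is indexed by $\theta\in\{+,-\}^d$ and $\xi\in\{0,1\}$.

There are two absorbing lines of states, *win* and *lose*, each with one action. The win line pays $1/\lceil H/2\rceil$ in each of the last $\lceil H/2\rceil$ layers, and no other rewards exist. Every trajectory will reach one of the lines by layer $B+5$, the first paying layer. Thus the value is one minus the probability of losing, which we call the *loss*.

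From $s_1$, the process moves to a uniformly random state among $o_1,\dots,o_d$. Each $o_j$ has two branches. Branch $(j,\theta_j)$ is *safe* and the other is *unsafe*. Level $i$ of a branch lies in layer $i+2$. A branch has three *track states*, called mid, up and down, at levels $1,\dots,B+1$. It has two *gate states*, called open and shut, at levels $1,\dots,B+2$.

Each state other than $s_1$ carries a hidden *key* bit and a hidden *type*, quiet or noisy. Both are drawn uniformly and independently on arrival, except where the type is specified below.

**Transitions.** Within a branch, each move advances one level.

- At $o_j$, action enter$_\pm$ leads to the quiet mid state at level 1 of branch $(j,\pm)$. Action side$_\pm$ leads to that branch's open state or to lose, with equal probability. Action skip leads to win or lose, with equal probability.
- At a track state, action key$_k$, for $k\in\{0,1\}$, leads to open if $k$ matches the key bit, and to shut otherwise. Jammed keys always lead to lose.
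- Track states also have an action run. At level $i\le B$ it acts as follows.
  - Down stays down.
  - Mid *leaks* to down with probability $\beta_i$ in a safe branch and $\beta_i'$ in an unsafe one.
  - Without a leak, quiet mid stays quiet mid. Noisy mid instead moves to noisy mid, down or up, with probabilities $1-q$, $qp_i$ and $q(1-p_i)$.
  - Up stays up, except that in Families I and II it leaks at the same rate as mid.
- At level $B+1$, run loses with probability $p_B/4$ from mid, $0$ from up and $1/4$ from down. Otherwise it wins. As an exception, it always wins in a safe branch of Family III.
- At a gate state, action guess$_k$ wins if $k=\xi$ and loses otherwise. Open has two more actions: wait leads to open, and shuffle leads to mid with a uniform type. At levels above $B$, these two actions win.

**Logging policy.** At $o_j$, it plays each enter action with probability $m$ and each side action with probability $16m\kappa/\rho$. It skips otherwise, which has probability at least $1/2$.

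It runs with probability $1-\kappa$ at mid, with the tabulated probability at down, and never at up. When it does not run, it plays the matching key. At open it shuffles with probability $\rho$ and otherwise waits. It never reaches shut and never guesses.

**Step 1: run losses.** Let $u_i(s)$ be four times the loss of always running from track state $s$ at level $i$. Then $u_i\in[0,1]$. We claim that $u_i$ does not depend on the hidden bits, and that

$$u_{i+1}(\text{mid})=p_i\,u_{i+1}(\text{down})+(1-p_i)\,u_{i+1}(\text{up}),\qquad 0\le i\le B. \tag{9}$$

The proof is by backward induction. Identity (9) holds for $i=B$. Whenever it holds for some $i\ge1$, quiet and noisy mid have equal run loss at level $i$. To continue the induction:

- In Families I and II, $u(\text{down})=1$. Each backward step multiplies $1-u(\text{mid})$ and $1-u(\text{up})$ by the same factor, which preserves (9).
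- In Family III, all run losses vanish in a safe branch. In an unsafe branch, $u(\text{down})=1$, $u(\text{up})=0$ and $u_i(\text{mid})=\beta_i'+(1-\beta_i')p_i=p_{i-1}$.

The run loss on entering an unsafe branch exceeds that of a safe branch by at least $6\varepsilon$. In Family III the difference is $\eta/4$. In the other families it is

$$\frac{1-p}{4}\Big[\Big(1-\frac pB\Big)^B-\Big(1-\frac{p+\eta}B\Big)^B\Big]\ge\frac3{16}\,\eta\,(1-p-\eta)\ge6\varepsilon. \tag{10}$$

**Step 2: the classes.** A policy in $\Pi$ chooses:

- an enter action at each $o_j$;
- for each branch, either run or key$_0$, to be played at all its track states;
- one guess, to be played at all gate states.

Let $\mathcal F$ contain $Q^\pi$ for every $\pi\in\Pi$ and every instance. Let $\mathcal G$ contain $T^\pi f$ for every $\pi\in\Pi$, $f\in\mathcal F$ and every instance. Then $|\Pi|=2^{3d+1}$, $|\mathcal F|\le2^{4d+2}$ and $|\mathcal G|\le2^{8d+4}$, so the product is at most $2^{22d}$. All these functions lie in $[0,1]$, because rewards occur only on the win line, where every $f$ is exact.

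We must check that they depend only on visible parts. Let $f=Q^{\pi'}$ in some instance. Each guess has the same $f$-value at all gate states, so the key actions have one common value at all track states. If $\pi'$ runs in a branch, then $f(\cdot,\text{run})=1-u/4$ there. If it plays key$_0$, then $f(\cdot,\text{run})$ equals the common key value at levels up to $B$, and equals $1-u/4$ at level $B+1$. In every case $f$ is visible, and $f(\cdot,a)$ satisfies identity (9) for each track action $a$.

Now consider $T^\pi f$ in any instance. The hidden bits affect the visible successor in only two ways.

- The key bit decides between open and shut, where $f(\cdot,\pi)$ agrees.
- The noisy type may replace mid by a lottery between down and up. This preserves the mean of $f(\cdot,\pi)$ by (9), since $\pi$ plays the same action on the three tracks.

Thus $T^\pi f$ is visible.

**Step 3: the comparator.** Let $\bar\pi$ enter the safe branches and run there. At gate states it guesses $\xi$. In unsafe branches it runs in Family I, and plays key$_0$ otherwise.

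In Family I, keys lose surely, while side and skip have loss at least $1/2$. So $\bar\pi$ is optimal at every state. In Family III, it has loss zero outside the lose line and is again optimal. In Family II, playing key$_0$ everywhere and guessing $\xi$ is an optimal policy in $\Pi$. There the loss of $\bar\pi$ is at most $(p+B\beta_1)/4\le\Delta$.

To check coverage, condition on reaching $o_j$ and fix a safe branch. Let $O_i$ be the probability that $\pi_b$ visits open at level $i$. Then $O_1=8m\kappa/\rho$.

In Family I, $O_i=O_1(1-\rho)^{i-1}$. In the other families the branch retains its total mass $9m$, and each step leads to open with probability at least $1/2$. In all cases, the probability of a shuffle at level $i\le B$ satisfies

$$4m\kappa\le\rho\,O_i\le16m\kappa. \tag{11}$$

Let $M_i$ be the probability of quiet mid at level $i$. Then $M_1=m$ and $M_{i+1}\ge(1-2\kappa)M_i+2m\kappa$, so $M_i\ge m$. Hence $\pi_b$ runs from quiet mid with probability at least $m/2\ge1/C$ at every level.

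The comparator never visits up. It visits down only in Families I and II.

- In Family I, $\pi_b$ always runs at down. At each level, its inflow to down is at least $m/2$ times that of $\bar\pi$.
- In Family II, $\bar\pi$ visits down with probability $\beta_1$ at level 2, and with probability at most $p$ later. The logging policy runs from down with probability at least $m\beta_1/4$ at level 2. At later levels it does so with probability at least $m\cdot\frac12\cdot qp\cdot\frac12=2p/C$, because noisy mid has mass at least $m$ at the preceding level by (11).

Finally, each enter action has probability $m$, and skip gives both absorbing lines mass at least $1/4$. Thus Assumption 2 holds.

**Step 4: information in the visible data.** Fix $j$ and the other coordinates of $\theta$. Let $P_\pm$ be the laws of the visible data for $\theta_j=\pm$. They do not depend on $\xi$. Let $P_0$ be the law when both branches of $o_j$ are safe.

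Compared with $P_0$, the law $P_\pm$ differs only through runs from mid, at levels $i\le B$, in one branch. Consider such a run, given the visible past.

If no shuffle has occurred in the episode, the type is quiet. Otherwise, suppose that $n$ runs have been completed since the last shuffle. Under either law, the type is noisy with probability

$$a_n=\frac{(1-q)^n}{1+(1-q)^n}\ge\frac{(1-q)^n}2 .$$

Put $z=0$ in the first case and $z=a_nqp_i$ in the second. The next state is down with probability $\beta_i+(1-\beta_i)z$ under $P_0$, and $\beta_i'+(1-\beta_i')z$ under $P_\pm$. Given that it is not down, its law is the same under both. The bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ shows that the conditional divergence is at most

$$4(\beta_i'-\beta_i)^2/(\beta_i'+z).$$

The first case has probability at most $m(1-\kappa)^i/d$. By (11), the second has probability at most $16m\kappa(1-\kappa)^n/d$. In the second case, $\beta_i'+z\ge a_nq(\beta_i'+p_i)$. Also $\sum_{n\ge0}\big(\frac{1-\kappa}{1-q}\big)^n\le1/q$. The chain rule therefore gives

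$$\mathrm{KL}(P_0\|P_\pm)\le\frac{4Km}{d}\sum_{i=1}^B(\beta_i'-\beta_i)^2\Big[\frac{(1-\kappa)^i}{\beta_i'}+\frac{128}{\kappa(\beta_i'+p_i)}\Big]. \tag{12}$$

In Families I and II, the sum is at most $129\eta^2/(B\kappa p)$. This is $O(\varepsilon^2/\min\{C,H\})$ and $O(\varepsilon^2/(H\Delta))$, respectively.

In Family III, $\sqrt{p_{i-1}}-\sqrt{p_i}=\sqrt\eta/B$, so

$$\beta_i'\le2(p_{i-1}-p_i)\le4\sqrt{\eta\,p_{i-1}}/B\le4\eta/B,\qquad\beta_i'+p_i\ge p_{i-1}.$$

The sum in (12) is then $O(\eta/B)=O(\varepsilon/H)$.

For small $c_2$, the chosen family has $\mathrm{KL}(P_0\|P_\pm)\le1/128$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_+,P_-)\le1/8$.

**Step 5: from testing to regret.** Fix $\theta$ and a visible policy $\pi$, and average over a uniform $\xi$. When $\pi$ first plays a key, its conditional loss is at least $1/4$. Indeed, a jammed key loses surely. A working key is wrong with probability $1/2$, and the ensuing guess is then wrong with probability $1/2$.

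Run losses are at most $1/4$ and form a martingale while the policy runs. By optional stopping, the loss of $\pi$ after an enter action is at least the run loss of that branch. Side and skip have loss at least $1/2$. Define

$$\mathrm{err}(\pi)=\frac1d\sum_j\big(1-\pi(\text{enter}_{\theta_j}\mid o_j)\big).$$

By Step 1, the regret averaged over $\xi$ is at least $6\varepsilon\,\mathrm{err}(\pi)$. The same bound therefore holds for at least one value of $\xi$.

Now draw $(\theta,\xi)$ uniformly. By Step 4 and the two-point bound in each coordinate, every visible learner has $\mathbb E\,\mathrm{err}(\widehat\pi)\ge(1-1/8)/2=7/16$. Since $\mathrm{err}\le1$, it follows that $\mathbb P(\mathrm{err}(\widehat\pi)\ge1/4)\ge1/4$.

The bit $\xi$ is independent of $(\theta,\widehat\pi)$. Hence the regret is at least $3\varepsilon/2$ with probability at least $1/8$.

Finally, apply Lemma 4. Masking preserves values, occupancy ratios and the Markov property of $\pi_b$. The classes are visible, so the same classes satisfy Assumptions 1 and 2 for every coloring. ∎

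### A.3 Proof of Theorem 4.3

Lemmas 1 and 3 hold with the enlarged $\Omega$ and $L$, and so does (4). Take $\omega=\sigma^2_{f,\bar\pi}$ and $\alpha=1/4$. Lemma 1(b) and (3) give $\sum_i\phi(x_i)\le6L$. Lemma 3 then gives

$$X\lesssim\lambda\sqrt{C\bar\mu[\omega]}+CH\lambda^2 .$$

Let $\Phi(v)=(2-v)^2$, which is convex, decreasing and 4-Lipschitz on $[0,2]$. With $y_t=r_t+f(s_{t+1},\bar\pi)$,

$$\omega(x_t)=\mathbb E[\Phi(y_t)\mid x_t]-\Phi(T^{\bar\pi}f(x_t)).$$

Monotonicity and Jensen's inequality give $\mathbb E_{\bar\pi}\Phi(y_t)\le\mathbb E_{\bar\pi}\Phi(f(x_{t+1}))$. Telescoping yields $\bar\mu[\omega]\le3+4X$. Thus $X\lesssim\lambda\sqrt C+CH\lambda^2$, and $X\le\varepsilon$ for large $c_1$. ∎

## Appendix B: Technical Lemmas

Write $\mathbb E_i$ for expectation given $x_i$ and all earlier transitions. We repeatedly use the fact that $\mathbb E\exp(Z)\le1$ implies $\mathbb P(Z>L)\le e^{-L}$. Each union bound below has at most $4|\mathcal F||\Pi||\mathcal G|^3$ events, and so costs at most $\delta/4$.

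**Lemma 1 (Weighted tests).** *With probability at least $1-\delta/2$, both of the following hold.*

*(a) The pair $(Q^\pi,\pi)$ is accepted for every $\pi\in\Pi$.*

*(b) For every accepted $(f,\pi)$ and all $w,\phi$ as in (3),*

$$\sum_i\phi(x_i)\le4\sum_i(w^2\sigma_{f,\pi}^2)(x_i)+4L .$$

*Proof.* Let $U_i=w(x_i)(f(x_i)-r_i-f(s_i',\pi))$, so that $|U_i|\le1/2$. If $f=Q^\pi$, then $\mathbb E_iU_i=0$ and $\mathbb E\exp(\Lambda)=1$. This proves (a).

For (b), use $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. Since $\phi\le1/4$,

$$\mathbb E_i(1+U_i)^{-1}\le1-\phi+2\phi^2+2w^2\sigma_{f,\pi}^2\le\exp\big(-\phi/2+2w^2\sigma_{f,\pi}^2\big),$$

with all functions evaluated at $x_i$. Therefore $\sum_i(\phi/2-2w^2\sigma_{f,\pi}^2)(x_i)\le\Lambda+L$, except with probability $e^{-L}$. Take a union bound, and use $\Lambda\le L$ for accepted pairs. ∎

**Lemma 2 (Total variance of greedy pairs).** *With probability at least $1-\delta/4$, every greedy pair $(h,\pi)\in\mathcal F\times\Pi$ satisfies*

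$$\sum_i\sigma_h^2(x_i)\le6K+8\sum_i|e_h(x_i)|+64L .$$

*Proof.* Let $\Phi(v)=(2-v)^2$, $y_i=r_i+V_h(s_i')$ and $D_i=\mathbb E_i\Phi(y_i)-\Phi(y_i)$. Let $h_i^+$ be the value of $h$ at the next state–action pair of the episode, or $0$ at its end. Then $y_i\ge h_i^+$, whichever action is logged. Hence

$$\sigma_h^2(x_i)=D_i+\Phi(y_i)-\Phi(Th(x_i))\le D_i+\Phi(h_i^+)-\Phi(h(x_i))+4|e_h(x_i)|.$$

The middle terms telescope to at most $3$ in each episode.

Also $|D_i|\le4$ and $\mathbb E_iD_i^2\le16\sigma_h^2(x_i)$. As in [7], the bound $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mathbb E_i\exp(D_i/32)\le\exp(\sigma_h^2(x_i)/64)$. So

$$\sum_iD_i\le\frac12\sum_i\sigma_h^2(x_i)+32L,$$

except with probability $e^{-L}$. Rearrange and take a union bound. ∎

**Lemma 3 (From the data to the comparator).** *With probability at least $1-\delta/4$, the following holds for all $f,\pi,\omega,\alpha$. Let $e,\phi$ be as in (3), and put $\psi=(\sum_i\phi(x_i)+L)/K$. Then*

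$$\bar\mu[|e|]\le\frac{2C\psi}{\alpha}+6\sqrt{C\psi\,\bar\mu[\omega]}+CH\psi .$$

*Proof.* For one episode of $\pi_b$, let $Z_t=\sum_{k\le t}\phi(x_k)$ and $\psi_0=1-\mathbb E\exp(-Z_H)$. By independence of the episodes,

$$\mathbb E\exp\Big(-\sum_i\phi(x_i)\Big)=(1-\psi_0)^K\le\exp(-K\psi_0).$$

After a union bound, $\psi_0\le\psi$ for all choices of $f,\pi,\omega,\alpha$.

For $x$ in layer $t$, define $\nu(x)=\mathbb E[\exp(-Z_{t-1})\mathbf 1\{x_t=x\}]\le\mu^{\pi_b}(x)$. Telescoping gives $\nu[1-\exp(-\phi)]=\psi_0$, so $\nu[\phi]\le2\psi$. Furthermore,

$$(\mu^{\pi_b}-\nu)[1]=\sum_t\big(1-\mathbb E\exp(-Z_{t-1})\big)\le H\psi .$$

Let $\mu_1=\min\{\bar\mu,C\nu\}$. Coverage implies $\bar\mu-\mu_1\le C(\mu^{\pi_b}-\nu)$. Since $|e|\le1$, this remainder contributes at most $CH\psi$ to $\bar\mu[|e|]$.

By (3), $|e|\le\phi/\alpha+4\sqrt{\omega\phi}$ pointwise. Integrate against $\mu_1$ and apply Cauchy–Schwarz, using $\mu_1[\phi]\le2C\psi$ and $\mu_1[\omega]\le\bar\mu[\omega]$. ∎

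The last lemma is a version of the random-label argument of [6]. Consider a finite family of instances on a common state space. Suppose that states other than $s_1$ have the form $(y,c)$, where $y$ is visible and $c\in[4]$ is hidden, and that action sets depend only on $y$.

Let $\chi:[n]\to[4]$ be a balanced coloring. The *masked* instance has states $(y,\ell)$ with $\ell\in[n]$, and $(y,\ell)$ behaves as $(y,\chi(\ell))$. On arrival at $(y',c')$, the label is drawn uniformly from $\chi^{-1}(c')$. The masked instance is a fully observed MDP.

**Lemma 4 (Masking).** *Suppose that, under some prior on the family, every randomized visible learner has regret at least $3\varepsilon/2$ with probability at least $1/8$. Then, for sufficiently large $n$, every learner has regret above $\varepsilon$ with probability above $1/10$ on some masked instance.*

*Proof.* Draw the instance from the prior and $\chi$ uniformly, and let $\widehat\pi$ be the learner's output. Let $\widetilde\pi(a|y,c)$ be the average of $\widehat\pi(a|y,\ell)$ over labels of color $c$. Let $\pi^\circ(a|y)$ be its average over all labels. The masked value of $\widehat\pi$ equals the unmasked value of $\widetilde\pi$.

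Condition on the instance, the data with their hidden parts, and the learner's randomness. At most $KH$ labels have been seen, and the remaining colors are uniformly arranged subject to their counts. By Chebyshev's inequality for sampling without replacement, $\widetilde\pi-\pi^\circ\to0$ in probability as $n\to\infty$, uniformly over learners. Values are Lipschitz in the policy on the fixed unmasked state space. So $J(\widehat\pi)-J(\pi^\circ)\to0$ in the same sense.

Given the unmasked data, some label repeats with probability at most $4(KH)^2/n$. Conditional on no repetition, symmetry makes the labels a uniform sequence of distinct elements, whatever the unmasked data. A visible learner can therefore generate such labels itself, run the given learner, and output $\pi^\circ$. This reproduces the joint law of the instance and $\pi^\circ$ up to total variation $4(KH)^2/n$.

Hence $\widehat\pi$ has regret above $\varepsilon$ with probability at least $1/8-o(1)$, which exceeds $1/10$ for large $n$. Some instance and coloring attain at least this average. ∎
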